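\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Smart City Defense Game: A Simpler Proof of the Equilibrium in the Many-Target Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Smart City Defense Game (SCDG), two city agencies may transfer budget to each other before a common adversary divides its own budget between them. Sikeridis and Devetsikiotis determined the subgame perfect equilibria of this game for all budgets and game values, with pure transfers and budget splits, and with the Colonel Blotto payoffs taken in the limit of many targets. Their proof follows each agency's payoff through the three regimes of the adversary's response. In this paper, we prove the same theorem, under the same assumptions, without computing these payoffs. One comparison of marginal returns shows that an agency gains from any additional budget if it is attacked at least as heavily as its ally, relative to their budgets. This fixes the direction of the transfer. The amount is then found by drawing one tangent to a parabola. The four cases of the theorem follow from a single rule.
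\end{abstract}

\section{Introduction}

The defense of a Smart City (SC) is shared among agencies that have separate budgets and protect separate targets. When two of them face the same adversary, giving resources away can benefit the donor, because a stronger ally may draw a larger part of the attack \cite{kovenock2012}. The Smart City Defense Game (SCDG) of Sikeridis and Devetsikiotis \cite{scdg} models this effect for an Emergency Service Agency (ESA) that guards physical targets, an Information and Communication Technology (ICT) agency that guards cyber-social targets, and a Terrorist Organization (TO) that attacks both.

The main result of that work \cite[Theorem 5]{scdg} gives the Subgame Perfect Nash Equilibrium (SPNE) in closed form for all budgets and game values, in the limit of many targets. Its difficulty is that the TO's best response has three regimes, and a transfer can move the game from one to another. In addition, the agencies' payoffs can jump at the transfer that makes both layers equally attractive to the TO. The proof in \cite[Appendix D]{scdg} analyzes each regime and the jump, and then works out how the pieces fit together.

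In this work we prove the full theorem in the same setting, i.e., with the limit payoffs and with pure actions in the first two stages. In place of an agency's payoff we study its \emph{attack intensity}, the ratio of the attack budget it faces to its own budget. Our contributions are the following:

a) We reduce the transfer stage to a one-variable problem for the donor by a single chain of inequalities between the TO's marginal returns. The argument needs no formula for the TO's response, and it holds however the TO breaks ties.

b) We describe the three regimes by one equation, which says that a line meets a parabola. Tangency gives the donor's best transfer, and convexity shows that it is best across all regimes.

The proof is elementary. Once the payoffs are specified, it uses no result of \cite{scdg} or of any other work.

\section{Related Work}

The payoffs of the last stage come from Roberson's solution of the Colonel Blotto game \cite{roberson2006}, and their many-target limit is the payoff of the General Lotto game \cite{kovenock2021}. Kovenock and Roberson \cite{kovenock2012} introduced the game with two allies and a common adversary. They derived the adversary's best response and the conditions under which a transfer benefits both allies. The authors in \cite{gupta2014} allow the allies to add battlefields and compute the SPNE in several parameter regions. The works in \cite{shah2024,shah2026,hakobyan2026} study lossy transfers, transfers of contests, and uncertain budgets, respectively, and proceed through the cases of the adversary's response. To our knowledge, \cite{scdg} contains the only earlier proof of the theorem considered here, and its authors also report a verification in Lean.

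Several of our ingredients are known. Lemma \ref{lem:TO} is the best response of \cite{kovenock2012,scdg}, obtained from the same first order condition and rewritten as one equation. The conclusion of Lemma \ref{lem:exposed} is essentially contained in Steps 2 and 3 of \cite[Appendix D]{scdg}. Close statements appear in \cite[Lemmas 7(i) and 8]{hakobyan2026}, where the first is credited to \cite{kovenock2012}. Both \cite{scdg} and \cite{hakobyan2026} verify the monotonicity of the receiver's payoff regime by regime, whereas we deduce it from concavity. Finally, optimizing a ratio through its level sets, as in Lemma \ref{lem:parabola}, is a standard device of fractional and quasiconvex programming \cite{dinkelbach1967,boyd2004}. The work in \cite{scdg} applies concavity to each branch of the donor's payoff, while here one convexity argument covers all branches.

\section{Game Model and Problem Formulation}

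In this section we recall the game of \cite{scdg} and express it through attack intensities.

\subsection{The Smart City Defense Game}

The ESA (agency 1), the ICT agency (agency 2), and the TO have budgets $c_1,c_2,\tau>0$, respectively. The targets of agency $i$ have total value $\phi_i>0$, and $j$ denotes its ally.

In the first stage the agencies simultaneously choose transfers $r^{1\to2}\in[0,c_1)$ and $r^{2\to1}\in[0,c_2)$. We call the pair $(r^{1\to2},r^{2\to1})$ a \emph{history}. With the net transfer $r=r^{1\to2}-r^{2\to1}$, the budgets become
\begin{equation*}
d_1=c_1-r>0,\qquad d_2=c_2+r>0,
\end{equation*}
and their sum remains $C=c_1+c_2$. In the second stage the TO observes the history and chooses a split $\tau_1,\tau_2\geq0$ with $\tau_1+\tau_2\leq\tau$. In the third stage agency $i$ and the TO play a Colonel Blotto game with budgets $d_i$ and $\tau_i$.

\subsection{Payoffs and Equilibrium}

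Let $x_i=\tau_i/d_i$ be the attack intensity on agency $i$. The hypothesis of \cite[Theorem 5]{scdg} is that the third stage payoffs take their many-target form for every budget ratio, namely
\begin{equation}\label{eq:payoff}
\begin{gathered}
\Psi^i=\phi_i\big(1-f(x_i)\big),\quad \Psi^T=\phi_1f(x_1)+\phi_2f(x_2),\\
f(x)=\begin{cases}\frac{x}{2}, & \text{if } 0\leq x\leq1\\[2pt] 1-\frac{1}{2x}, & \text{if } x\geq1.\end{cases}
\end{gathered}
\end{equation}
Since $f$ is strictly increasing, agency $i$ seeks to minimize $x_i$, and the TO spends its whole budget. From now on every split has $\tau_1+\tau_2=\tau$.

\begin{definition}
A TO strategy is optimal if it assigns to every history a split that maximizes $\Psi^T$. An SPNE consists of an optimal TO strategy and a history at which, given this strategy, neither agency gains by changing its own transfer.
\end{definition}

The TO's marginal return against agency $i$ is
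\begin{equation}\label{eq:m}
m_i=\frac{\phi_i}{d_i}f'(x_i)=\frac{\phi_i}{2d_i\max\{1,x_i\}^2}.
\end{equation}
As a function of $(d_i,x_i)$, it is strictly decreasing in $d_i$ and non-increasing in $x_i$. At an optimal split,
\begin{equation}\label{eq:foc}
\tau_i>0\ \Longrightarrow\ m_i\geq m_j,
\end{equation}
since otherwise the TO would gain by moving a small amount from $\tau_i$ to $\tau_j$.

\section{Subgame Perfect Nash Equilibrium}

We proceed by backward induction. We write $z^+=\max\{0,z\}$ and, following the notation of \cite{scdg},
\begin{equation*}
\begin{gathered}
\gamma=\frac{\phi_2}{\phi_1},\quad s=\frac{\tau}{C},\quad \xi=\frac{\gamma}{4s^2},\quad M=\frac{1+\sqrt{1+\gamma}}{2},\\
\delta=\sqrt{\gamma d_1d_2},\quad \sigma=\frac{\delta}{d_1}=\sqrt{\frac{\gamma d_2}{d_1}},\quad \bar r=\frac{\phi_2c_1-\phi_1c_2}{\phi_1+\phi_2}.
\end{gathered}
\end{equation*}
Note that $-c_2<\bar r<c_1$, and that $\frac{\phi_2}{d_2}-\frac{\phi_1}{d_1}$ has the sign of $\bar r-r$.

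\subsection{The TO's Budget Allocation}

Let $z$ be the real number that solves
\begin{equation}\label{eq:z}
z\,d_1+\max\{1,z\}\,\delta=\tau.
\end{equation}
It exists and is unique, because the left side is an increasing bijection of $\mathbb{R}$. Also, $z$ has the sign of $\tau-\delta$.

\begin{lemma}\label{lem:TO}
If $\frac{\phi_1}{d_1}\leq\frac{\phi_2}{d_2}$, the split with $x_1=z^+$ is optimal. Explicitly,
\begin{equation}\label{eq:TO}
(\tau_1,\tau_2)=\begin{cases}
(0,\ \tau), & \text{if } \tau\leq\delta\\
(\tau-\delta,\ \delta), & \text{if } \delta<\tau\leq\delta+d_1\\
\big(\frac{\tau}{1+\sigma},\ \frac{\sigma\tau}{1+\sigma}\big), & \text{if } \tau>\delta+d_1.
\end{cases}
\end{equation}
It is the only optimal split unless $\frac{\phi_1}{d_1}=\frac{\phi_2}{d_2}$ and $\tau<C$. In that case the optimal splits are those with $\tau_1\leq d_1$ and $\tau_2\leq d_2$, and Eq. \ref{eq:TO} is the one with the smallest $x_1$, namely $\tau_2=\min\{\tau,d_2\}$.
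\end{lemma}
\begin{proof}
See Appendix \ref{app:TO}.
\end{proof}

\subsection{The Agencies' Budget Transfers}

Fix an optimal TO strategy. We call agency $i$ \emph{exposed} at a history if $x_i\geq x_j$ there. At every history at least one agency is exposed.

\begin{lemma}\label{lem:exposed}
For every optimal TO strategy:
\begin{enumerate}[(a)]
\item if $\frac{\phi_i}{d_i}>\frac{\phi_j}{d_j}$, then agency $i$ is exposed;
\item if agency $i$ is exposed at a history, then it is strictly better off at every history that gives it a larger budget.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:exposed}.
\end{proof}

Lemma \ref{lem:exposed} decides who can be a donor, since an exposed agency would rather keep its budget. To find the amount, we divide Eq. \ref{eq:z} by $d_1$ and use $C/d_1=1+\sigma^2/\gamma$:
\begin{equation}\label{eq:parabola}
z+\max\{1,z\}\,\sigma=Q(\sigma),\qquad Q(\sigma)=s\Big(1+\frac{\sigma^2}{\gamma}\Big).
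\end{equation}
This defines $z=z(\sigma)$ for every $\sigma>0$. It says that the line with intercept $z$ and slope $\max\{1,z\}$ meets the parabola $Q$ at $\sigma$. The lowest line of this family that reaches the parabola is tangent to it, which leads to the next lemma.

\begin{lemma}\label{lem:parabola}
Let $t=\min\{s,M\}$ and $\hat\sigma=\frac{\gamma}{2t}$. The function $z(\sigma)$ is continuous, strictly decreasing on $(0,\hat\sigma]$, and strictly increasing on $[\hat\sigma,\infty)$. Its minimum is $\hat z=s\big(1-\frac{\gamma}{4t^2}\big)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:parabola}.
\end{proof}

The three lemmas yield \cite[Theorem 5]{scdg}. We state it together with the claims that accompany it there: the list of transfers is complete, an SPNE exists, and no agency loses.

\begin{theorem}\label{thm:main}
Consider the SCDG with the payoffs of Eq. \ref{eq:payoff} and any $c_1,c_2,\tau,\phi_1,\phi_2>0$. In the second stage, if $\frac{\phi_1}{d_1}\leq\frac{\phi_2}{d_2}$, the TO's optimal splits are Eq. \ref{eq:TO} and, when $\frac{\phi_1}{d_1}=\frac{\phi_2}{d_2}$ and $\tau<C$, all splits with $\tau_1\leq d_1$, $\tau_2\leq d_2$. If $\frac{\phi_1}{d_1}>\frac{\phi_2}{d_2}$, the indices are exchanged.

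In the first stage, let $\frac{\phi_1}{c_1}<\frac{\phi_2}{c_2}$. An optimal TO strategy and a history form an SPNE if and only if the history is $(r^*,0)$, where:
\begin{enumerate}[(i)]
\item if $\tau\geq MC$:
\[r^*=\max\Big\{0,\ \tfrac{c_1-c_2}{2}-\tfrac{C}{2}\sqrt{\tfrac{\phi_1}{\phi_1+\phi_2}}\Big\};\]
\item if $\frac{C}{2}\max\{1,\sqrt\gamma\}<\tau<MC$:
\[r^*=\max\Big\{0,\ \tfrac{\xi c_1-c_2}{1+\xi}\Big\};\]
\item if $\phi_2\leq\phi_1$ and $\frac{\phi_2C}{\phi_1+\phi_2}\leq\tau\leq\frac{C}{2}$: $r^*=\bar r$, and the TO answers this history with $\tau_2=\min\{\tau,d_2\}$;
\item in all other cases: $r^*$ is any point of
\[S=\{r\in[0,\bar r]:\ \phi_2(c_1-r)(c_2+r)\geq\phi_1\tau^2\},\]
with the TO answering $\tau_2=\tau$ if $r^*=\bar r$, and $r^*=0$ if $S$ is empty.
\end{enumerate}
If $\frac{\phi_1}{c_1}>\frac{\phi_2}{c_2}$, the agencies exchange roles. If $\frac{\phi_1}{c_1}=\frac{\phi_2}{c_2}$, the only SPNE history is $(0,0)$. An SPNE always exists, and in every SPNE each agency is at least as well off as without transfers.
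\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The proof shows that the transfers in (i)--(iv) obey one rule. If agency 1 can escape the attack entirely, i.e., if $S$ is not empty, it makes any transfer in $S$. Otherwise it chooses the point of $[0,\bar r]$ nearest to
\begin{equation}\label{eq:rhat}
\hat r=c_1-\frac{C}{1+\gamma/(4t^2)},\qquad t=\min\{s,M\}.
\end{equation}
In particular, the formula of case (i) is that of case (ii) with the TO's budget capped at $MC$.

\section{Numerical Illustration and Discussion}

\subsection{An Example}

Let $\phi_1=16$, $\phi_2=9$, $c_1=196$, and $c_2=4$. Then $M=\frac98$ and $\bar r=68$, and the cases of Theorem \ref{thm:main} change at $\tau=72$, $100$, and $225$. Table \ref{tab:example} evaluates the formulas once in each case. For instance, $\tau=150$ gives $t=\frac34$ and $\hat r=196-160=36$. The donor gives away $36$ units, and the attack against it falls from $129$ to $90$.

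\begin{table}[t]
\centering
\caption{SPNE for $\phi_1=16$, $\phi_2=9$, $c_1=196$, $c_2=4$ (last column rounded)}
\label{tab:example}
\begin{tabular}{cccccc}
\hline
$\tau$ & Case & $r^*$ & $(\tau_1,\tau_2)$ & $\Psi^1$ & $\Psi^1$ at $r=0$\\
\hline
$300$ & (i) & $16$ & $(240,60)$ & $6$ & $5.79$\\
$150$ & (ii) & $36$ & $(90,60)$ & $11.5$ & $10.73$\\
$88$ & (iii) & $68$ & $(16,72)$ & $15$ & $13.27$\\
$60$ & (iv) & $[36,68]$ & $(0,60)$ & $16$ & $14.41$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparative Analysis}

Our proof shares with \cite[Appendix D]{scdg} the first order analysis of the second stage and the plan of reducing the first stage to the donor's problem. It removes three parts of that proof.

\begin{enumerate}[(a)]
\item The original proof derives a three-branch formula for each agency's payoff and checks the receiver's monotonicity on each branch, using a computation from another appendix. Lemma \ref{lem:exposed} needs none of these six expressions. It uses only that $f$ is concave and differentiable with $f'>0$.
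\item The original proof computes the jump of the TO's response at $\bar r$, and excludes opposite transfers by cases on $\tau$ and on the tie-breaking. Lemma \ref{lem:exposed} compares two arbitrary histories, so these cases do not arise.
\item The original proof maximizes two branches of the donor's payoff in different variables, and then locates the intervals on which each branch applies in order to join them. Lemma \ref{lem:parabola} replaces this with one completed square. We never need to know where the response changes from the second to the third line of Eq. \ref{eq:TO}.
\end{enumerate}

The four cases enter only in the last step, where the rule is translated into the form stated in \cite{scdg}.

\section{Conclusion}

In this work, we gave a simpler proof of the SPNE characterization of the SCDG under the many-target payoffs, for all budgets and game values. The direction of the transfer follows from the concavity of the TO's returns. Its amount follows from the convexity of one parabola, which accounts for all regimes of the TO's response at once.

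\appendices

\section{Proof of Lemma \ref{lem:TO}}\label{app:TO}

As a function of $\tau_1\in[0,\tau]$, the payoff $\Psi^T$ is concave with continuous derivative $m_1-m_2$. By Eq. \ref{eq:m},
\begin{equation*}
\sqrt{\frac{m_1}{m_2}}=\frac{\max\{d_2,\tau_2\}}{\max\{1,x_1\}\,\delta}.
\end{equation*}

If $\frac{\phi_1}{d_1}<\frac{\phi_2}{d_2}$, then $\delta>d_2$. The derivative therefore has the sign of $\tau_2-\max\{1,x_1\}\delta=\tau-x_1d_1-\max\{1,x_1\}\delta$, which by Eq. \ref{eq:z} is the sign of $z-x_1$. Since $zd_1<\tau$, the split with $x_1=z^+$ is feasible, and it is the unique maximizer.

If $\frac{\phi_1}{d_1}=\frac{\phi_2}{d_2}$, then $\delta=d_2$, and the derivative vanishes iff $\max\{1,x_1\}=\max\{1,x_2\}$. This holds at the interior split $x_1=x_2=s$, so by concavity it characterizes the optimal splits. For $\tau\geq C$ it forces $x_1=x_2=s$, and $z=s$. For $\tau<C$ it means $\tau_1\leq d_1$ and $\tau_2\leq d_2$. Here $z=(\tau-d_2)/d_1$, so $x_1=z^+$ gives $\tau_2=\min\{\tau,d_2\}$, the largest optimal $\tau_2$.

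Finally, Eq. \ref{eq:z} gives $zd_1=\tau-\delta$ if $\tau\leq\delta+d_1$, and $zd_1=\tau/(1+\sigma)$ otherwise. Hence $\tau_1=z^+d_1$ is Eq. \ref{eq:TO}.

\section{Proof of Lemma \ref{lem:exposed}}\label{app:exposed}

(a) If $x_j>x_i$, then $\tau_j>0$ and, by Eq. \ref{eq:m}, $m_j<m_i$. This contradicts Eq. \ref{eq:foc}.

(b) Let $x_i\geq x_j$, so that $x_i>0$. Primes refer to a second history, with $d_i'=d_i+\epsilon$, $d_j'=d_j-\epsilon$, and $\epsilon>0$. Suppose that $x_i'\geq x_i$. Then $\tau_i'\geq\tau_i+\epsilon x_i>0$, and so
\begin{equation*}
0\leq\tau_j'\leq\tau_j-\epsilon x_i\leq\tau_j-\epsilon x_j=x_jd_j'.
\end{equation*}
Thus $\tau_j>0$ and $x_j'\leq x_j$. We obtain the contradiction
\begin{equation*}
m_i'<m_i\leq m_j<m_j'\leq m_i',
\end{equation*}
where the strict inequalities come from Eq. \ref{eq:m} and the weak ones from Eq. \ref{eq:foc}. Hence $x_i'<x_i$.

\section{Proof of Lemma \ref{lem:parabola}}\label{app:parabola}

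Solving Eq. \ref{eq:parabola} gives $z=\min\{Q-\sigma,\ Q/(1+\sigma)\}$, which is continuous. For each real $a$, the function
\begin{equation*}
g_a(\sigma)=Q(\sigma)-a-\max\{1,a\}\,\sigma
\end{equation*}
is convex and, by Eq. \ref{eq:parabola}, has the sign of $z(\sigma)-a$.

The tangent to $Q$ at $\hat\sigma$ has intercept $\hat z$ and slope $s/t$. We claim that $s/t=\max\{1,\hat z\}$. Indeed, $\gamma=4M(M-1)$. So if $s\geq M$, then $\hat z=s/M=s/t\geq1$. If $s<M$, then $s/t=1$ and $\hat z=s-\frac{\gamma}{4s}<M-\frac{\gamma}{4M}=1$. Consequently,
\begin{equation*}
g_{\hat z}(\sigma)=\frac{s}{\gamma}(\sigma-\hat\sigma)^2,
\end{equation*}
and $z(\hat\sigma)=\hat z<z(\sigma)$ for all $\sigma\neq\hat\sigma$.

Now fix $\sigma\neq\hat\sigma$ and put $a=z(\sigma)$. Then $g_a(\sigma)=0$ and $g_a(\hat\sigma)<0$. By convexity $g_a(\sigma')<0$, i.e., $z(\sigma')<z(\sigma)$, for every $\sigma'$ strictly between $\sigma$ and $\hat\sigma$. This is the strict monotonicity on both sides of $\hat\sigma$.

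\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The second stage is Lemma \ref{lem:TO}. For the first stage, fix an optimal TO strategy. By symmetry we assume $\frac{\phi_1}{c_1}\leq\frac{\phi_2}{c_2}$, i.e., $\bar r\geq0$.

\textit{Step 1: the direction of the transfer.} By Lemma \ref{lem:exposed}(a), agency 1 is exposed when $r>\bar r$, and agency 2 is exposed when $r<\bar r$. By Lemma \ref{lem:exposed}(b), an agency that is exposed in an SPNE transfers nothing. Hence $r\leq\bar r$ in every SPNE. Also $r^{2\to1}=0$: either agency 2 is exposed, or else $r\geq\bar r\geq0$ and agency 1 is exposed, so that $r^{2\to1}\leq r^{1\to2}=0$.

Conversely, take a history $(r^*,0)$ with $0\leq r^*\leq\bar r$. Any deviation of agency 2, and any deviation of agency 1 beyond $\bar r$, lowers the deviator's budget and leaves it exposed. By Lemma \ref{lem:exposed}(b), the deviator loses. Thus the SPNE histories are exactly those that minimize $x_1$ among the histories $(r,0)$ with $0\leq r\leq\bar r$.

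This settles the case $\bar r=0$. It also shows that no agency is worse off than at $(0,0)$. Agency 1 can choose $r=0$. If $r^*>0$, then $\bar r>0$, so agency 2 is exposed at $(0,0)$ and gains by Lemma \ref{lem:exposed}(b).

\textit{Step 2: the amount.} Let $\bar r>0$. By Lemma \ref{lem:TO}, $x_1=z^+$ for $r<\bar r$, and $x_1\geq z^+$ at $r=\bar r$. As $z$ is continuous, $x_1$ and $z^+$ have the same infimum on $[0,\bar r]$. Hence $(r^*,0)$ is an SPNE history iff $r^*$ minimizes $z^+$ on $[0,\bar r]$ and the TO answers it with Eq. \ref{eq:TO}. The last condition is automatic for $r^*<\bar r$. A minimizer exists, and some optimal TO strategy uses Eq. \ref{eq:TO} at $(\bar r,0)$, so an SPNE exists.

The relation $r=c_1-C/(1+\sigma^2/\gamma)$ is strictly increasing in $\sigma$. It matches $[0,\bar r]$ with $I=[\sigma_0,\gamma]$, where $\sigma_0=\sqrt{\gamma c_2/c_1}$, and it matches $\hat r$ of Eq. \ref{eq:rhat} with $\hat\sigma$. Since $z$ has the sign of $\tau-\delta$, which is that of $Q(\sigma)-\sigma$, the set $S$ corresponds to the points of $I$ with $z\leq0$. If there are such points, they are the minimizers of $z^+$. If not, by Lemma \ref{lem:parabola} the unique minimizer is the point of $I$ nearest to $\hat\sigma$. This is the rule stated after the theorem.

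\textit{Step 3: the four cases.} Note that $M>\frac12\max\{1,\sqrt\gamma\}$.

(i)--(ii) Here $t>\frac12\max\{1,\sqrt\gamma\}$, so $\hat z>0$ and $\hat\sigma<\gamma$. Thus $S$ is empty and $r^*=\max\{0,\hat r\}<\bar r$. In (ii), $t=s$ and $\hat r=c_1-\frac{C}{1+\xi}=\frac{\xi c_1-c_2}{1+\xi}$. In (i), $t=M$ and $\gamma=4M(M-1)$ give
\begin{equation*}
\hat r=c_1-\frac{CM}{2M-1}=\frac{c_1-c_2}{2}-\frac{C}{2\sqrt{1+\gamma}},
\end{equation*}
which is the stated value.

(iii) Here $t=s\leq\frac12$, so $\hat\sigma\geq\gamma$ and $z$ is strictly decreasing on $I$. Also $Q(\gamma)=s(1+\gamma)\geq\gamma$, so $z(\gamma)\geq0$. The only minimizer of $z^+$ is therefore $\gamma$, i.e., $r^*=\bar r$. Since $\tau<C$, Eq. \ref{eq:TO} reads $\tau_2=\min\{\tau,d_2\}$ there.

(iv) The remaining parameters satisfy either $\gamma\leq1$ and $s(1+\gamma)<\gamma$, or $\gamma>1$ and $2s\leq\sqrt\gamma$. In both cases $Q(\sigma_1)\leq\sigma_1$ at $\sigma_1=\min\{\gamma,\sqrt\gamma\}$, so $z(\sigma_1)\leq0$. If $S$ is not empty, it is the set of minimizers, and Eq. \ref{eq:TO} reads $\tau_2=\tau$ on it. If $S$ is empty, then $\sigma_1<\sigma_0$ and $z(\sigma_1)\leq0<z(\sigma_0)$. By Lemma \ref{lem:parabola} this forces $\hat\sigma<\sigma_0$, and so $r^*=0$.

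\end{document}
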